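\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\wl}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\ign}[1]{#1\text{-}\mathsf{IGN}}
\newcommand{\igns}[1]{#1\text{-}\mathsf{IGN}\text{s}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{Which equality patterns do invariant graph networks need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of a $k$th-order invariant graph network ($\ign{k}$) has a weight matrix for every equality pattern of $2k$ indices. With all patterns present, these networks have the power of the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$). We ask which patterns are needed. We show that, for every $k\geq 2$, a single pattern suffices, even when a tuple is not allowed to read its own features. We then prove two classifications. Among all sets of patterns that exchange at most one vertex, we determine those that distinguish the same graphs as $\wl{k}$. Among all sets of patterns that are closed under reversal, we determine those that distinguish the same tuples as $\wl{k}$. Such a set either simulates a round of $\wl{k}$ on tuples of distinct vertices with $4k$ layers, or fails on these tuples at every depth. The main new tool is an entropy inequality, by which the inequality conditions in a pattern force information to travel in both directions.
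\end{abstract}

\section{Introduction}\label{sec:intro}
Graph neural networks are usually compared by the graphs that they can tell apart. For message-passing networks the answer is given by colour refinement \citep{xu,morris}. For networks that attach features to $k$-tuples of vertices, the natural reference is the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$).\footnote{We use the non-folklore test. Thus $\wl{k}$ corresponds to counting logic with $k$ variables, and to the folklore test of dimension $k-1$.}

The $k$th-order invariant graph networks ($\igns{k}$) of \citet{maronA} allow every equivariant linear map between such features. These maps have a basis indexed by the \emph{equality patterns} of two $k$-tuples, that is, by the partitions of $2k$ indices. \citet{maronB} showed that $\igns{k}$ can simulate $\wl{k}$. The converse was proved by \citet{chen} for $k=2$ and by \citet{geerts} for all $k$. We refer to \citet{azizian} and \citet{geertsreutter} for the consequences for approximation.

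The number of patterns grows quickly: it is $203$ for $k=3$ and $115\,975$ for $k=5$. In his conclusion, \citet{geerts} proposes to study the networks that use only a prescribed set $P$ of patterns, in search of cheaper models of the same power and of control over the number of layers per round. We call these networks $\igns{P}$. Some special cases are understood. It is enough to sum along each of the $k$ coordinates, as $\wl{k}$ itself does \citep{maronB,geertsreutter}. Variants in which some coordinates are never replaced were studied by \citet{qian} and \citet{rattan}, and are weaker. The closest classification that we know is due to \citet{zhang}, and concerns the aggregation rules of subgraph networks on pairs of vertices. We are not aware of an earlier general criterion for sets of equality patterns.

In this paper we prove three results. The first is that \emph{one pattern suffices} (Theorem~\ref{thm:shift}). Layers of the form
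\[
\mathbf{A}'_{(v_1,\ldots,v_k)}=\mathsf{ReLU}\Bigl(\mathbf{c}+\mathbf{W}\sum_{z\notin\{v_1,\ldots,v_k\}}\mathbf{A}_{(v_2,\ldots,v_k,z)}\Bigr),
\]
applied to tuples of distinct vertices, have the full power of $\wl{k}$. Here a tuple sums along only one coordinate and does not see its own features. The second result decides, for every set of patterns that exchange at most one vertex, whether it distinguishes the same graphs as $\wl{k}$ (Theorem~\ref{thm:local}). The third decides, for every set of patterns closed under reversal, whether it distinguishes the same tuples as $\wl{k}$ (Theorem~\ref{thm:sym}). Both criteria are reachability conditions that can be read off from $P$. They do not cover all sets of patterns, and we say in Section~\ref{sec:conclude} what is left open.

A pattern consists of equalities and inequalities. The proof of \citet{geerts} removes the inequalities by subtracting the tuples that violate them, and so shows that they do not lead beyond $\wl{k}$. We run this idea backwards. The sum displayed above equals the sum over $z\notin\{v_2,\ldots,v_k\}$, minus the feature of the rotated tuple $(v_2,\ldots,v_k,v_1)$. An entropy argument shows that a deep network can always take these two terms apart. For $k=2$, the sum is the non-backtracking operator of the complete graph; the non-backtracking operator of the input graph was used in networks by \citet{chenli}. One of our lower bounds uses the parity graphs of \citet{cfi}, in the form given by \citet{furer} and \citet{roberson}. The other hides the orientation of a basis of a vector space.

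\paragraph{Structure of the paper.}
Section~\ref{sec:background} introduces $\wl{k}$, counting logic and $\igns{P}$. The theorems are stated and proved in Section~\ref{sec:express}. Section~\ref{sec:conclude} lists the remaining cases.

\section{Background}\label{sec:background}
We write $[n]:=\{1,\ldots,n\}$ and use $\ldbl\,\rdbl$ for multisets. Graphs are vertex-coloured and may be directed. Throughout, $k\geq 2$, and $G$ and $H$ are two graphs, possibly equal, with the same number $n\geq k+2$ of vertices. We put $N:=n-k$.

For a tuple $\bar v$, we obtain $\bar v[p/z]$ by writing $z$ in position $p$, and $\bar v\setminus p$ by deleting position $p$. For a map $\alpha$ between positions, $\bar v\circ\alpha$ has entry $v_{\alpha(i)}$ in position $i$. The \emph{atomic type} $\atp(\bar v)$ lists the colours of the entries and the equalities and edges between them. A tuple is \emph{injective} if its entries are distinct. Let $\Omega_j$ be the disjoint union of the sets of injective $j$-tuples of $G$ and of $H$. A \emph{$p$-line} consists of all tuples in $\Omega_j$ that come from the same graph and agree outside position $p$. For $j\leq k$, it has $n-j+1\geq 3$ elements.

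We use the following operators on real functions on the sets $\Omega_j$, where $\pi$ is a permutation of the positions:
\[
(R_\pi f)(\bar v):=f(\bar v\circ\pi),\qquad
(U_pg)(\bar v):=g(\bar v\setminus p),\qquad
(D_pf)(\bar u):=\sum_{\bar v\setminus p=\bar u}f(\bar v).
\]
The operator $J_p:=U_pD_p$ sums over $p$-lines. On $\Omega_k$ we have $J_p^2=(N+1)J_p$, and hence
\begin{equation}
(J_p-I)^{-1}=\tfrac1N J_p-I,\qquad (J_p-I)^2=(N-1)J_p+I.\label{eq:inv}
\end{equation}
An \emph{algebra} is a space of real functions on a finite set that contains the constants and is closed under pointwise products. Equivalently, it is the space of all functions of some colouring of that set.

\subsection{Weisfeiler-Leman}
The test $\wl{k}$ colours all $k$-tuples of $G$ and $H$. It starts from $\chi^{(0)}:=\atp$. The colour $\chi^{(t+1)}(\bar v)$ consists of $\chi^{(t)}(\bar v)$ and the $k$ multisets $\ldbl\chi^{(t)}(\bar v[i/z])\mid z\in[n]\rdbl$, for $i\in[k]$. We denote the stable colouring by $\chi$. The test \emph{distinguishes} $G$ and $H$ if their multisets of stable colours differ.

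We need a version of the folklore test that involves injective tuples only. On $\Omega_{k-1}$, let $\varphi_0:=\atp$, and let $\varphi_{t+1}(\bar u)$ consist of $\varphi_t(\bar u)$ and
\[
\ldbl\bigl(\atp(\bar u,z),\varphi_t(\bar u[1/z]),\ldots,\varphi_t(\bar u[k-1/z])\bigr)\mid z\notin\bar u\rdbl .
\]
On $\Omega_k$, let $\lambda_t(\bar v):=(\atp(\bar v),\varphi_t(\bar v\setminus1),\ldots,\varphi_t(\bar v\setminus k))$. We denote the algebras of $\varphi_t$ and $\lambda_t$ by $\Phi_t$ and $\Lambda_t$. By induction on $t$, both are invariant under all $R_\pi$. Let $\Lambda_{t,p}\subseteq\Lambda_t$ be the algebra generated by $\Lambda_0$ and the $U_q\Phi_t$ with $q\neq p$. The definition of $\varphi_{t+1}$ then says that, for each $p\in[k]$,
\begin{equation}
\Phi_{t+1}\text{ is generated by }\Phi_t\text{ and }D_p\Lambda_{t,p}.\label{eq:fwl}
\end{equation}

\begin{lemma}\label{lem:inj}
For every map $\alpha:[k]\to[k]$, the colour $\lambda_t(\bar v)$ determines $\chi^{(t)}(\bar v\circ\alpha)$.
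\end{lemma}
\begin{proof}
This is clear for $t=0$. For the inductive step, note that $\varphi_{t+1}(\bar v\setminus p)$ determines the multiset of $\lambda_t$-colours on the $p$-line of $\bar v$. Fix $i\in[k]$ and choose $p\notin\alpha([k]\setminus\{i\})$. If $z$ occurs in $\bar v\setminus p$, then $(\bar v\circ\alpha)[i/z]$ has the form $\bar v\circ\alpha'$, so $\lambda_t(\bar v)$ determines its colour in round $t$. For all other $z$, this tuple equals $\bar v[p/z]\circ\alpha''$, where $\alpha''$ sends $i$ to $p$ and otherwise agrees with $\alpha$. The multiset of the colours of these tuples in round $t$ is determined by the $\lambda_t$-colours on the $p$-line.
\end{proof}

\subsection{Counting logics}
Two $k$-tuples have the same stable colour if and only if they satisfy the same formulas of $\mathsf{C}_k$, first-order logic with $k$ variables and counting quantifiers \citep{cfi}. In particular, $\chi(\bar v)$ determines $\chi(\bar v\circ\alpha)$ for every map $\alpha$. Moreover, graphs that are distinguished by $\wl{k}$ have no stable colour in common. With Lemma~\ref{lem:inj}, this gives:
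\begin{equation}
\parbox{0.82\textwidth}{If $\wl{k}$ distinguishes $G$ and $H$, then for large $t$ no colour of $\varphi_t$ occurs in both graphs.}\label{eq:disjoint}
\end{equation}
We also use that $k$ variables suffice to express the existence of a homomorphism from a fixed coloured graph of treewidth at most $k-1$ \citep{kolaitis}.

\subsection{Invariant graph networks}
The \emph{type} of a $k$-tuple is the partition of $[k]$ that records which entries are equal. Its \emph{size} is the number of distinct entries. We identify the tuples of a type of size $j$ with $\Omega_j$, by listing their distinct entries in order of first occurrence.

An \emph{equality pattern} $\mu$ is a partition of $[2k]$. We write $(\bar v,\bar v')\in\mu$ if the equalities among the $2k$ entries are exactly those given by $\mu$, and we put
\[
(L_\mu f)(\bar v):=\sum_{\bar v':\,(\bar v,\bar v')\in\mu}f(\bar v').
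\]
We call $\bar v$ the \emph{receiver} and $\bar v'$ the \emph{sender}. The pattern fixes the types of both. A vertex is \emph{private} if it occurs in only one of the two tuples, and its position is then called private too. We write $a=a(\mu)$ for the number of private vertices of the receiver, and $b=b(\mu)$ for that of the sender. Exchanging receiver and sender gives the \emph{reverse} pattern, whose operator is the transpose $L_\mu^\top$.

A pattern is \emph{local} if $a,b\leq1$. Let $p$ and $s$ be the private positions of the receiver and the sender, when they exist. For a suitable permutation $\pi$, the operator of a local pattern is
\begin{equation}
\begin{array}{c|cccc}
(a,b)&(0,0)&(1,1)&(1,0)&(0,1)\\\hline
L_\mu&R_\pi&(J_p-I)R_\pi&U_pR_\pi&R_\pi D_s
\end{array}\label{eq:local}
\end{equation}
with $\pi(s)=p$ in the second case. If $a=b\leq 1$ and both tuples are injective, we call $\pi$ \emph{the permutation of $\mu$}.

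A \emph{feature} is a real function on $k$-tuples. The input features of a $\ign{k}$ are the indicators of the atomic types. A layer turns features $f_1,\ldots,f_r$ into any number of features
\[
\sigma\Bigl(c+\sum_\mu\sum_{i\in[r]}c_{\mu,i}L_\mu f_i\Bigr),
\]
where $\sigma$ is applied pointwise and the bias $c$ may depend on the type of the tuple. The output is obtained by summing each feature over the tuples of each type and applying a multilayer perceptron. For a set $P$ of patterns, a $\ign{P}$ is a $\ign{k}$ whose layers use only the patterns in $P$ and the \emph{identity patterns}, which state that $\bar v'=\bar v$.

Define algebras on the $k$-tuples of $G$ and $H$ as follows. Let $\cS_0$ be the algebra of $\atp$, and let $\cS_{t+1}$ be generated by $\cS_t$ and the spaces $L_\mu\cS_t$ with $\mu\in P$. This increasing sequence becomes constant, and we denote its limit by $\cS_\infty$.

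\begin{lemma}\label{lem:alg}
After $t$ layers, every feature of a $\ign{P}$ lies in $\cS_t$. There is a $\ign{P}$ with $\sigma=\mathsf{ReLU}$ whose features after $t$ layers span $\cS_t$. The same holds without identity patterns, if $\cS_{t+1}$ is instead generated by the indicators of the types and the spaces $L_\mu\cS_t$.
\end{lemma}
\begin{proof}
The first claim is an immediate induction. Suppose that the features span $\cS_t$. A generic argument $g$ of $\sigma$ in the next layer takes distinct values $y_1<\cdots<y_r$ on the $r$ colour classes of $\cS_{t+1}$. Choose $\theta_1<y_1<\theta_2<\cdots<\theta_r<y_r$. The values of the features $\mathsf{ReLU}(g-\theta_i)$ form a triangular matrix with non-zero diagonal, so these features span $\cS_{t+1}$.
\end{proof}

Accordingly, our positive results hold for $\mathsf{ReLU}$, and our negative results for every activation function.

\section{The expressive power of $\igns{P}$}\label{sec:express}
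By \citet{geerts}, no $\ign{k}$ separates two graphs, or two tuples, that $\wl{k}$ does not separate. We call $P$ \emph{graph-complete} if any two graphs distinguished by $\wl{k}$ are distinguished by some $\ign{P}$. We call $P$ \emph{tuple-complete} if any two $k$-tuples with different stable colours get different features in some $\ign{P}$. The second property implies the first, and it is the relevant one for equivariant tasks.

The \emph{shift} is the pattern with an injective receiver $(v_1,\ldots,v_k)$ and the senders $(v_2,\ldots,v_k,z)$, where $z\notin\{v_1,\ldots,v_k\}$.

\begin{theorem}\label{thm:shift}
Networks whose layers use only the shift, without identity patterns, distinguish the same graphs and the same injective tuples as $\wl{k}$.
\end{theorem}

We next consider arbitrary sets of local patterns. A \emph{chain} is a sequence of patterns in $P$ in which the receiver type of each pattern is the sender type of the next. A \emph{relay} is a non-empty chain from the injective type to itself whose first pattern has $b=1$ and whose intermediate types, if any, have size $k-1$. It \emph{starts} at the private position of its first sender and \emph{ends} at the private position of its last receiver. Let $\Gamma$ be the group generated by the permutations of the patterns in $P$. Let $\Out\subseteq[k]$ be the union of the $\Gamma$-orbits that contain the start of a relay, and $\In\subseteq[k]$ the union of those that contain the end of a relay.

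\begin{theorem}\label{thm:local}
A set $P$ of local patterns is graph-complete if and only if there is a position $y\in\Out$ such that $[k]\setminus\{y\}\subseteq\In$.
\end{theorem}

\begin{example}
The $k$ patterns that replace one entry of an injective tuple give $\In=\Out=[k]$. This is $\wl{k}$. If one of them is omitted, the criterion fails. Next, fix a type of size $k-1$. Take one pattern that sums out position $k$ and writes into this type, and $k-1$ patterns that read from it with private positions $1,\ldots,k-1$. Then $\Out=\{k\}$ and $\In=[k-1]$. This is the folklore test. For the shift, $\Gamma$ is transitive, so again $\In=\Out=[k]$.\qed
\end{example}

Finally, we allow patterns that exchange any number of vertices. The \emph{position graph} of $P$ has vertex set $[k]$. Each $\mu\in P$ with an injective receiver contributes to it as follows.
\begin{itemize}
\item If $a=1$, the private position of the receiver is \emph{marked}.
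\item If $a=b\leq1$, each $i\in[k]$ is joined to $\pi(i)$, where $\pi$ is the permutation of $\mu$.
\item If $a=2$ and $b\geq1$, the two private positions of the receiver are joined.
\end{itemize}
We call a pattern \emph{faithful} if $a\leq\min\{1,b\}$.

\begin{theorem}\label{thm:sym}
Let $k\geq3$ and let $P$ be closed under reversal. Then $P$ is tuple-complete if and only if
\begin{enumerate}
\item[\textup{(C1)}] every component of the position graph contains a marked position, and
\item[\textup{(C2)}] every type is reached from the injective type by a chain of faithful patterns.
\end{enumerate}
If \textup{(C1)} holds, then $4kt$ layers suffice to determine $\chi^{(t)}$ on injective tuples. If it fails, then there are two injective tuples with different stable colours that no $\ign{P}$ separates. This last statement, and the necessity of \textup{(C2)}, hold for every set $P$.
\end{theorem}

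Patterns with $a\geq3$ appear in neither condition. Thus, if a set violates one of the conditions, it stays incomplete even after all these patterns have been added.

\begin{corollary}\label{cor:min}
Let $k\geq 3$. Exactly $k!$ patterns suffice on their own to separate injective tuples as $\wl{k}$ does, namely those obtained from the shift by renaming positions. The least size of a tuple-complete set is the number of partitions of $[k]$.
\end{corollary}

Theorems~\ref{thm:shift} and~\ref{thm:local} rest on the following lemma, whose proof we postpone to Section~\ref{subsec:key}. The \emph{entropy} $\eta$ of a colouring, or of its algebra, is the Shannon entropy of the colour of a uniformly random element.

\begin{klemma}
Let a finite set be partitioned into lines of equal size at least three, and let $\kappa$ be a colouring of the set. Let $\kappa^*(v)$ be the multiset of the colours of the elements other than $v$ on the line of $v$. Then $\eta(\kappa^*)\geq\eta(\kappa)$. If equality holds, then $\kappa^*$ and $\kappa$ have the same classes, and $\kappa(v)$ determines the multiset of colours on the line of $v$.
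\end{klemma}

Note that $\kappa^*$ need not refine $\kappa$. We use the lemma in the following form. For algebras $\cF$ and $\cF'$ on $\Omega_j$, write $\cF\to\cF'$ if $\cF'$ contains $R_\pi\cF$ or $(J_p-I)R_\pi\cF$ for some $\pi$ and $p$.

\begin{observation}\label{obs:ent}
If $\cF\to\cF'$, then $\eta(\cF)\leq\eta(\cF')$. If equality holds, then $\cF'=R_\pi\cF$, and in the second case $\cF'$ is closed under $J_p$.
\end{observation}
\begin{proof}
The operator $R_\pi$ preserves entropy, and a proper refinement strictly increases it. If $\kappa$ is the colouring of $R_\pi\cF$, then $(J_p-I)R_\pi\cF$ generates the algebra of $\kappa^*$, taken with respect to the $p$-lines. Now apply the Key Lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}
The operator of the shift is $L=(J_1-I)R$, where $(Rf)(\bar v):=f(v_2,\ldots,v_k,v_1)$. We work on $\Omega_k$. By Lemma~\ref{lem:alg}, we have to study the algebras $\cS_t$, where $\cS_0=\Lambda_0$ and $\cS_{t+1}$ is generated by $L\cS_t$.

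We have $\cS_t\to\cS_{t+1}$, so $\eta(\cS_t)$ never decreases. There are finitely many algebras on $\Omega_k$, so the entropy is constant from some $t$ onwards. Fix such a $t$. By Observation~\ref{obs:ent}, for every $i\geq1$ the algebra $\cS_{t+i}$ equals $R^i\cS_t$ and is closed under $J_1$. Hence $\cS_t$ is closed under all operators $R^{-i}J_1R^i$, that is, under $J_1,\ldots,J_k$.

It remains to check that the input has not been forgotten. We have $L^t\cS_0\subseteq\cS_t$. Moving all rotations to the right gives $L^t=TR^t$, where $T$ is a product of operators $J_p-I$. By~\eqref{eq:inv}, $T^{-1}$ preserves $\cS_t$. Therefore $\Lambda_0=R^t\cS_0\subseteq\cS_t$.

If $\Lambda_i\subseteq\cS_t$, then~\eqref{eq:fwl} and closure under $J_p=U_pD_p$ give $U_p\Phi_{i+1}\subseteq\cS_t$ for all $p$, and so $\Lambda_{i+1}\subseteq\cS_t$. Thus $\cS_t$ contains every $\Lambda_i$, and Lemma~\ref{lem:inj} gives the claim for tuples. If $\wl{k}$ distinguishes $G$ and $H$, then by~\eqref{eq:disjoint} the indicator of the injective tuples of $G$ lies in $\cS_t$. Its sums over the two graphs differ.\qed

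\subsection{Proof of Theorem~\ref{thm:local}}
\paragraph{Sufficiency.}
Let $\cS$ be the restriction of $\cS_\infty$ to injective tuples. For $q\in[k]$, let $\cF_q:=\{g\mid U_qg\in\cS\}$, which is an algebra on $\Omega_{k-1}$. We write $\cong$ for equality up to a permutation of the arguments.

Every pattern in $P$ between injective tuples gives $\cS\to\cS$. By Observation~\ref{obs:ent}, $\cS$ is therefore invariant under $\Gamma$. Hence $\cF_q\cong\cF_{q'}$ and $D_q\cS\cong D_{q'}\cS$ whenever $q$ and $q'$ lie in the same $\Gamma$-orbit. If the pattern has $a=b=1$, then $\cS$ is also closed under $J_p$, and by conjugation under $J_s$.

Consider a relay from $s$ to $p$. It yields algebras on $\Omega_{k-1}$ with
\[
D_s\cS\subseteq\cM_1\to\cdots\to\cM_r\to\cF_p .
\]
Indeed, if the relay has intermediate types, then by~\eqref{eq:local} we can take the restrictions of $\cS_\infty$ to these types, with suitably ordered arguments. If it is a single pattern, we take $r=1$ and $\cM_1=\cF_s$.

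We claim that $\cF_q\to\cM_1$ for \emph{every} $q\in[k]$. We know that $D_sU_q\cF_q\subseteq\cM_1$. For $q=s$, we have $D_sU_q=(N+1)I$. For $q\neq s$, the value $(D_sU_qg)(\bar v\setminus s)$ is the sum of $g$ over the tuples obtained from $\bar v\setminus s$ by exchanging $v_q$ for a vertex outside $\bar v\setminus s$, followed by a fixed reordering. So $D_sU_q$ has the form $(J_i-I)R_\pi$, and the claim follows.

Consequently $\eta(\cF_q)\leq\eta(\cF_p)$ for all $q\in[k]$ and $p\in\In$. In particular, all $\cF_q$ with $q\in\In$ have the same entropy. For such a $q$, the entropy is then constant along $\cF_q\to\cM_1\to\cdots\to\cF_p$, and Observation~\ref{obs:ent} gives $\cF_q\cong\cM_1$. We have shown that
\begin{equation}
\text{for all $s\in\Out$ and $q\in\In$ there is a $\pi$ with }D_s\cS\subseteq R_\pi\cF_q.\label{eq:outin}
\end{equation}

Now let $y$ be as in the theorem. We prove by induction that $\Phi_t\subseteq\cF_q$ for all $q\neq y$. This is clear for $t=0$. If it holds for $t$, then $\Lambda_{t,y}\subseteq\cS$. By~\eqref{eq:outin}, some algebra $R_\pi\cF_q$ contains $D_y\Lambda_{t,y}$. It also contains $R_\pi\Phi_t=\Phi_t$, and hence $\Phi_{t+1}$ by~\eqref{eq:fwl}. As $\Phi_{t+1}$ is invariant under permutations, $\Phi_{t+1}\subseteq\cF_q$. By~\eqref{eq:disjoint} and Lemma~\ref{lem:alg}, $P$ is graph-complete.

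\paragraph{Necessity.}
Suppose that for every $s\in\Out$ there is a position $q\neq s$ outside $\In$.

We first define an undirected base graph $B$. Start with the vertices $1,\ldots,2k$, and join two of them when they differ by at most $k-1$. Then $K_1:=[k]$ and $K_2:=[2k]\setminus[k]$ are cliques. For each $c\in K_i$, add a vertex $z_c$ whose neighbourhood is $K_i\setminus\{c\}$. The graph $B$ arises from $K_1$ by repeatedly joining a new vertex to a clique of size $k-1$. So it has treewidth $k-1$, and it stays connected when at most $k-2$ vertices are deleted.

The vertices of $G$ are the pairs $(x,\xi)$, where $x\in V(B)$ and $\xi$ assigns bits with even sum to the edges at $x$. The colour of $(x,\xi)$ is $x$. Two vertices $(x,\xi)$ and $(x',\xi')$ are adjacent if $xx'$ is an edge of $B$ on which $\xi$ and $\xi'$ agree. The graph $H$ is defined in the same way, except that the sum is odd for $x=1$. The zero assignments give a colour-preserving homomorphism from $B$ to $G$. There is none to $H$, since the total of all bits would be odd although every edge is counted twice. Hence $\wl{k}$ distinguishes $G$ and $H$.

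Let $x\in V(B)$, and let $E$ be a set of edges of $B$ whose set of odd-degree vertices is the symmetric difference of $\{1\}$ and $\{x\}$. Flipping the bits on $E$ is an isomorphism from $G$ to $H$, once the vertices of colour $x$ are deleted from both. If such an isomorphism maps $\bar v$ to $\bar w$, we say that the two tuples \emph{correspond around $x$}. Call a vertex of $B$ \emph{absent} from $\bar v$ if it is not the colour of an entry. By adding a path to $E$ modulo two, we can move $x$ along any path of absent vertices.

Call a type of size $k-1$ \emph{fed} if a chain through types of size $k-1$ leads to it from the injective type. Call it \emph{draining} if such a chain leads from it to the injective type. A vertex $x$ that is absent from $\bar v$ is \emph{safe} for $\bar v$ under the following conditions, which depend on the type of $\bar v$.
\begin{enumerate}
\item[(a)] Size at most $k-2$, or size $k-1$ and not fed: always.
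\item[(b)] Size $k-1$, fed and not draining: $x$ lies in a clique $K_i$ with at least two absent vertices.
\item[(c)] Size $k-1$, fed and draining: $x\in[2k]$.
\item[(d)] Size $k$: either $x\in[2k]$, or the colours of $\bar v$ form a clique $K_i$ and $x=z_c$, where $c$ is the colour in a position outside $\In$.
\end{enumerate}
Every tuple has a safe vertex, since a tuple of size $j$ leaves at least $2k-j$ vertices of $[2k]$ absent. We say that $\bar v$ and $\bar w$ are \emph{matched} if they correspond around a safe vertex. We need three facts.

\emph{Reordering.} Let $\mu\in P$ have $a=b$, let $\pi$ be as in~\eqref{eq:local}, and let $\bar v$ and $\bar w$ be matched tuples of the receiver type. Then $\bar v\circ\pi$ and $\bar w\circ\pi$ are matched as tuples of the sender type. For size $k$, this holds because $\In$ is $\Gamma$-invariant. For size $k-1$, a receiver in case~(a) has a sender in case~(a), a receiver in case~(c) has a sender in case~(a) or~(c), and condition~(b) implies the other two. Smaller sizes are immediate.

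\emph{Deletion.} If injective $k$-tuples $\bar v$ and $\bar w$ are matched and $p\in\In$, then $\bar v\setminus p$ and $\bar w\setminus p$ correspond around a vertex of $[2k]$. Indeed, if $x=z_c$, then the colour in position $p$ is not $c$. It is thus adjacent to $z_c$, and we move $x$ there.

\emph{Insertion.} Let injective tuples $\bar u$ and $\bar u'$ correspond around $x$. Consider their extensions by a new vertex in position $s$, read as tuples of a given type. These extensions can be divided into matched pairs in each of the following situations:
\begin{enumerate}
\item[(i)] $\bar u$ has at most $k-2$ entries;
\item[(ii)] $\bar u$ has $k-1$ entries, and $x$ lies in a clique $K_i$ with at least two absent vertices;
\item[(iii)] $\bar u$ has $k-1$ entries, $x$ lies in a clique $K_i$, and $s\in\Out$.
\end{enumerate}
We treat each colour $y$ of the new vertex separately. It suffices to move $x$, along vertices absent from $\bar u$, to a vertex that is safe for the extensions of colour $y$; the resulting isomorphism pairs these extensions. In~(i), the absent vertices induce a connected graph. In~(ii), we move to an absent vertex of $K_i$ other than $y$. In~(iii), we do the same if such a vertex exists. Otherwise $x=y$ and the colours of the extension form $K_i$. By assumption there is a position $q\neq s$ outside $\In$. Its colour $c$ differs from $y$, so we can move to $z_c$.

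The functions that agree on all matched pairs form an algebra containing $\cS_0$. We check that it is closed under $L_\mu$ for every $\mu\in P$.
\begin{itemize}
\item If $(a,b)=(0,0)$, we use reordering.
\item If $(a,b)=(1,0)$, there is nothing to prove when the sender is in case~(a). Otherwise the receiver is injective and the sender is fed and draining. Then $p\in\In$, and we use deletion.
\item If $(a,b)=(0,1)$, the receiver has size at most $k-2$ or is fed. We use insertion, noting that $s\in\Out$ when the receiver is in case~(c).
\item If $(a,b)=(1,1)$, then $L_\mu=J_pR_\pi-R_\pi$. Reordering handles the second term. The first sums over the extensions, in position $s$, of a reordering of $\bar v\setminus p$. For size less than $k$, insertion~(i) applies. For size $k$, we have $p\in\In$ and $s\in\Out$, and we use deletion followed by insertion~(iii).
\end{itemize}
Hence all features of a $\ign{P}$ agree on matched pairs. For each type and each sequence of colours, a single isomorphism divides the tuples of $G$ and $H$ into matched pairs. So all sums in the output layer agree, and no $\ign{P}$ distinguishes $G$ and $H$.\qed

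\subsection{Proof of Theorem~\ref{thm:sym}}
\paragraph{Sufficiency.}
Assume (C1). We first work on injective tuples and show that $\Lambda_t\subseteq\cS_\ell$ implies $\Lambda_{t+1}\subseteq\cS_{\ell+4k}$. It suffices to obtain $U_p\Phi_{t+1}$ with two layers when $p$ is marked, and to carry it along an edge of the position graph with four more. For $\mu\in P$ with an injective receiver, let $M:=L_\mu L_\mu^\top$. This operator takes two layers.

Let $\mu$ mark $p$. By~\eqref{eq:local} and~\eqref{eq:inv}, $M$ equals $J_p$ or $(N-1)J_p+I$. As $N\geq2$, two layers suffice to apply $J_p$, and~\eqref{eq:fwl} gives $U_p\Phi_{t+1}\subseteq\cS_{\ell+2}$.

Let $\mu$ have a permutation $\pi$. Then $R_\pi$ equals $L_\mu$ or $(\frac1NJ_p-I)L_\mu$. So three layers suffice to apply $R_\pi$ or its transpose $R_\pi^{-1}$. Since $R_\pi U_i\Phi_{t+1}=U_{\pi(i)}\Phi_{t+1}$, we can cross the edges given by $\pi$ in both directions.

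Now let $a=2$ and $b\geq1$. Write the receiver as $(\bar u,x,y)$, where $x$ and $y$ are private. Given $f(\bar u,x,y)=g(\bar u,x)$, we want to compute $g(\bar u,y)$. Put $m:=N+2\geq4$ and $h(\bar u):=\sum_{z\notin\bar u}g(\bar u,z)$. Omitting $\bar u$ from the notation, we find
\begin{align*}
b=1:&\quad (L_\mu^\top f)(z)=(m-2)\bigl(h-g(z)\bigr),\\
&\quad Mf=(m-2)\bigl(g(x)+g(y)+(m-3)h\bigr);\\
b=2:&\quad (L_\mu^\top f)(z,z')=(m-3)\bigl(h-g(z)-g(z')\bigr),\\
&\quad Mf=(m-3)^2\bigl(2g(x)+2g(y)+(m-4)h\bigr).
\end{align*}
In both cases $Mf=\alpha(g(x)+g(y))+\beta h$ with constants $\alpha>0$ and $\beta\geq0$. The function $g(y)$ has the same image under $M$, and $Mh=\gamma h$ with $\gamma:=2\alpha+\beta m>0$. Therefore $M^2f=2\alpha Mf+\beta\gamma h$, and
\[
g(y)=\frac1\alpha\Bigl(Mf-\frac{M^2f-2\alpha Mf}{\gamma}\Bigr)-f .
\]
This takes four layers. We conclude that $\Lambda_t\subseteq\cS_{4kt}$, and Lemma~\ref{lem:inj} gives the claim for injective tuples.

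Assume (C2) as well. It suffices to show that if $\mu\in P$ is faithful and $\cS_\infty$ contains all functions of $\chi$ on the sender type, then the same holds on the receiver type. Let $g$ be a function of $\chi$ on the receiver type. If $a=0$, the receiver equals $\bar v'\circ\rho$ for a fixed map $\rho$, and we put $f(\bar v'):=g(\bar v'\circ\rho)$. If $a=1\leq b$, we write the receiver as $(\bar u,x)$ and the sender as $(\bar u,z_1,\ldots,z_b)$, and put
\[
f(\bar u,z_1,\ldots,z_b):=\frac{1}{n-|\bar u|-1}\sum_{z\notin\bar u}g(\bar u,z)-g(\bar u,z_1).
\]
In both cases $f$ is a function of the stable colour of the sender, and $L_\mu f$ is a positive multiple of $g$. This step does not use reverse patterns.

\paragraph{Necessity.}
From now on, $P$ is arbitrary. For $O\subseteq[j]$, let $W$ be the group of permutations of $[j]$ that preserve $O$.

\begin{observation}\label{obs:det}
Let $j=k$ and $O\neq\emptyset$, or let $2\leq j<k$ and $O=\emptyset$. There are a graph and an injective $j$-tuple $\bar u$ in it such that, for every $\pi\in W$:
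\begin{enumerate}
\item[\textup{(1)}] $\bar u$ and $\bar u\circ\pi$ have the same atomic type;
\item[\textup{(2)}] if $\pi$ is even, an automorphism maps $\bar u$ to $\bar u\circ\pi$, and if $\pi$ is odd, a formula of $\mathsf{C}_k$ separates them;
\item[\textup{(3)}] for every $p\notin O$, an automorphism maps $\bar u\setminus p$ to $(\bar u\circ\pi)\setminus p$.
\end{enumerate}
\end{observation}
\begin{proof}
Let $V$ be the quotient of $\mathbb{F}_3^j$ by the span of $\sum_{i\in O}e_i$, and let $u_i$ be the image of $e_i$. These vectors are distinct, and $d:=\dim V\leq k-1$. Fix a determinant form on $V$. The graph has a vertex of colour $0$ for each vector. For each ordered basis $(x_1,\ldots,x_d)$ of determinant $1$, it has a vertex of colour $d+1$, joined to each $x_i$ through a new vertex of colour $i$. We add isolated vertices of a new colour if necessary to ensure $n\geq k+2$.

The vectors form an independent set, which gives~(1). Every linear map of determinant $1$ induces an automorphism. Each $\pi\in W$ fixes $\sum_{i\in O}e_i$, so it induces the linear map $u_i\mapsto u_{\pi(i)}$ on $V$, whose determinant is the sign of $\pi$. This gives the first half of~(2). For $p\notin O$, the map that negates $u_p$ and fixes the other $u_i$ is well defined and has determinant $-1$. Composing with it when $\pi$ is odd gives~(3).

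The vectors $x_1,\ldots,x_d$ form a basis of determinant $1$ if and only if there is a vertex $z$ of colour $d+1$ such that, for each $i$, the vertices $z$ and $x_i$ have a common neighbour of colour $i$. This can be said with $\max\{d+1,3\}\leq k$ variables. After deleting one position in $O$, if there is one, both $\bar u$ and $\bar u\circ\pi$ are bases. For odd $\pi$ their determinants are opposite, so exactly one of them has determinant $1$.
\end{proof}

Suppose that (C1) fails, and let $O$ be a component without a marked position. Apply Observation~\ref{obs:det} with $j=k$. As $k\geq3$, the group $W$ contains an odd permutation. It is therefore enough to show that every feature of a $\ign{P}$ is constant on $X:=\{\bar u\circ\pi\mid\pi\in W\}$. By~(2) and~(3), an automorphism-invariant function is constant on $X$ whenever
\begin{enumerate}
\item[($*$)] it is invariant under a transposition of positions that lies in $W$, or it is constant on $p$-lines for some $p\notin O$.
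\end{enumerate}
All features are automorphism-invariant, and the input features are constant on $X$ by~(1). Let $f$ be a feature that is constant on $X$, and let $\mu\in P$ have an injective receiver. The function $L_\mu f$ is invariant under permutations of the private positions.
\begin{itemize}
\item If $a\geq3$, or if $a=2$ and $b\geq1$, then two private positions are both inside or both outside $O$. So $L_\mu f$ satisfies~($*$).
\item If $a=2$ and $b=0$, the same applies unless some private position $p$ lies outside $O$. In that case $L_\mu f$ is constant on $p$-lines.
\item If $a=1$ and $b=0$, the private position is marked and hence outside $O$. Again~($*$) holds.
\item If $a=b\leq1$, the permutation $\pi$ of $\mu$ lies in $W$, so $R_\pi f$ is constant on $X$. For $a=1$, the remaining term $J_pR_\pi f$ satisfies~($*$), because $p$ is marked.
\end{itemize}
By induction on the layers, all features are constant on $X$.

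Suppose next that (C2) fails, and let $j<k$ be the largest size of a type that is not reached. Consider a faithful pattern in $P$ whose receiver has an unreached type of size $j$. Its sender type is also unreached and has size $j-a+b\geq j$. So this size is $j$, and $a=b\leq1$.

If $j=1$, every pattern with this receiver type is faithful. So the tuples $(v,\ldots,v)$ receive only from each other, and their features cannot separate two vertices with the same atomic type and different degrees. If $j\geq2$, apply Observation~\ref{obs:det} with $O=\emptyset$. We claim that each feature is constant on the copy of $X$ inside each unreached type of size $j$. For faithful patterns, the inductive step is the last case above. Any other pattern has $a\geq2$ or $(a,b)=(1,0)$, so its output satisfies~($*$). Hence $P$ is not tuple-complete.\qed

\begin{proof}[Proof of Corollary~\ref{cor:min}]
A single pattern satisfies (C1) if and only if it relates injective tuples, has $a=b=1$, and its permutation is a $k$-cycle. There are $k\cdot(k-1)!$ such patterns, and each becomes the shift after renaming positions. Theorem~\ref{thm:shift} applies to all of them. By (C1) and (C2), a tuple-complete set contains a pattern for every receiver type. Conversely, take the shift and, for each non-injective type, one pattern with this receiver type, an injective sender and $a=0$. This set is tuple-complete by Theorem~\ref{thm:shift} and the last step of the sufficiency proof.
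\end{proof}

The next example shows that locality cannot be dropped from Theorem~\ref{thm:local}, and that (C1) is not necessary for graph-completeness.

\begin{example}\label{ex:gap}
Let $k=3$. Let $P$ contain all patterns between non-injective types, all patterns with an injective receiver and $(a,b)=(2,1)$, and their reverses. There is no relay and no marked position. We show that $P$ is nevertheless graph-complete.

Let $\kappa$ be the colouring of $\Omega_2$ given by $\cS_\infty$ on a type of size two. Its algebra is closed under transposition and line sums. For $g$ in this algebra, a triple $(w,x,y)$ receives $\sum_{z\neq w}g(w,z)-g(w,x)-g(w,y)$. It obtains the first term separately by applying the same pattern to $J_2g$. So its colour determines $M_w:=\ldbl\kappa(w,x),\kappa(w,y)\rdbl$, and likewise $M_x$ and $M_y$.

In the other direction, a pair $(w,x)$ receives $T(w)-\sum_y(f(w,x,y)+f(w,y,x))$, where $T(w):=\sum_{y,z}f(w,y,z)$. Summing this over $x$ gives $(n-3)T(w)$. Hence $C:=\kappa(w,x)$ determines the multiset, over all $y$, of the pairs $(M_w,\ldbl M_x,M_y\rdbl)$.

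Put $A:=\kappa(w,y)$ and $B:=\kappa(x,y)$. Then $M_w=\ldbl C,A\rdbl$, $M_x=\ldbl C^\top,B\rdbl$ and $M_y=\ldbl A^\top,B^\top\rdbl$. The first multiset determines $A$. If $A\neq C$, the other two determine $B$: a value $B'$ that exchanges them must satisfy $B=C=B'$. So $C$ determines the number of vertices $y$ with given colours $(A,B)$ whenever $A\neq C$. By transposition, it also does so whenever $B\neq C^\top$. The one remaining number follows from the total $n-2$. Thus $\kappa$ refines every $\varphi_t$, and~\eqref{eq:disjoint} applies.\qed
\end{example}

\subsection{Proof of the key lemma}\label{subsec:key}
We write $\eta$ also for the entropy of random variables, and use its standard properties \citep{cover}. Choose $v$ uniformly at random, and choose $v'$ uniformly among the other elements of its line. Let $X:=\kappa(v)$, $X':=\kappa(v')$ and $Y:=\kappa^*(v)$, and let $Z$ be the multiset of colours on the whole line.

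Any two of $X$, $Y$ and $Z$ determine the third. Hence $\eta(X,Z)=\eta(Y,Z)$, and so
\[
\eta(Y)-\eta(X)=\eta(Z\mid X)-\eta(Z\mid Y).
\]
The element $v'$ is uniformly distributed and lies on the same line as $v$, so $(X',Z)$ has the same distribution as $(X,Z)$. Given $Y$ and $Z$, the colour $X'$ is a uniformly random member of $Y$. Thus $X'$ and $Z$ are independent given $Y$. It follows that
\[
\eta(Y)-\eta(X)=\eta(Z\mid X')-\eta(Z\mid X',Y)\geq0 .
\]

Suppose that equality holds, and let $\nu_x$ be the distribution of $Z$ given $X=x$. Equality means that $Z$ and $Y$ are independent given $X'$. Combining the two independence statements, we see that the distribution of $Z$ given $Y=y$ equals $\nu_x$, for every value $y$ of $Y$ and every $x\in y$.

Let $z$ be a value of $Z$ that contains two different colours $x_1$ and $x_2$. Write $z-x$ for $z$ with one copy of $x$ removed. As $z$ has at least three members, any two of them lie in a common multiset $z-x$. So all colours $x$ in $z$ have the same distribution $\nu_x$, and this is also the distribution of $Z$ given $Y=z-x_1$ and given $Y=z-x_2$. Every multiset in its support therefore contains both $z-x_1$ and $z-x_2$. Such a multiset contains $z$, and having the same size, it equals $z$.

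Hence a colour that occurs on a line with at least two colours determines $Z$. The same is trivially true of a colour that occurs only on monochromatic lines. So $X$ determines $Z$, and therefore $Y$. Conversely, any member of $Y$ determines $Z$, so $Y$ determines $X$.\qed

\section{Conclusion}\label{sec:conclude}
One equality pattern carries the whole distinguishing power of $\igns{k}$. We have also determined which sets of local patterns retain this power on graphs, and which sets closed under reversal retain it on tuples. This carries out the programme proposed by \citet{geerts} for these two classes.

We have not classified the graph-complete sets that contain non-local patterns, and Example~\ref{ex:gap} shows that they need a different criterion. For tuple-completeness of a general set that is not closed under reversal, we have only the necessary conditions (C1) and (C2). Finally, for $k\geq3$ the shift needs at most $4k$ layers per round of $\wl{k}$ when its reverse and the identity patterns are allowed. We do not know whether, for the shift alone, the number of layers per round can be bounded independently of $n$.

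\end{document}
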